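# On Robust Multiclass Learnability under General 0-1 Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of finite graph dimension is PAC learnable under every $\{0,1\}$-valued loss. Under the usual top-1 loss it is also robustly learnable against every adversary, provided that improper learners are allowed. This work determines what happens under other multiclass losses. If the loss has Helly number $h$, the worst-case realizable robust sample complexity at graph dimension $d$ is $hd/\epsilon$, up to a factor $O(\ln h)$ in either direction, for $d\ge2\log_2h$ and $\epsilon\le c/h$. The lower bound holds for all learners and for $\ell_\infty$ balls in sufficiently high dimension. For top-$t$ classification with at least $2t$ classes and for pairwise ranking of $k$ items, we prove lower bounds $\Omega(td/\epsilon)$ and $\Omega(kd/\epsilon)$ for all $\epsilon$ below a constant. With infinitely many items, there is a ranking class of graph dimension at most 2 that no algorithm learns robustly. Finally, for countable label sets and losses satisfying a compactness assumption, we prove that finite graph dimension implies robust learnability against every adversary if and only if the loss has a combinatorial property that we call being almost Helly.

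## 1 Introduction

Xu and Liu [1] asked what ensures robust learning when there are many classes. They showed that finite graph dimension is not enough for proper learners. Under the top-1 loss, this failure is caused by properness alone. The bagging arguments of Montasser [2] and of Hanneke and Shaeiri [3] learn a class of graph dimension $d$ against any adversary from $O(d/\epsilon)$ examples.

Problems with many classes are often evaluated differently. An image classifier may return five labels, and a recommender returns a ranking that is tested on pairwise preferences. Without an adversary, the same uniform convergence bound covers all such losses. With an adversary, is finite graph dimension still sufficient? If it is, how many examples are needed?

We answer both questions. A perturbed input can come from many examples, and one prediction must suit all of their labels. The relevant parameter is therefore the Helly number $h$ of the loss, the largest size of a minimal set of labels that no prediction satisfies. The table gives our bounds on the worst-case realizable sample complexity over classes of graph dimension at most $d$.

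| Loss | Lower bound | Upper bound | Range of the lower bound |
|---|---|---|---|
| Helly number $h$ | $\Omega(hd/(\epsilon\ln h))$ | $O(hd\ln h/\epsilon)$ | $d\ge2\log_2h$, $\epsilon\le c/h$ |
| Top-$t$, $k$ classes | $\Omega(td/\epsilon)$ | $O(td\ln(2t)/\epsilon)$ | $\epsilon\le c(k-t)/k$ |
| Ranking $k$ items | $\Omega(kd/\epsilon)$ | $O(kd\ln k/\epsilon)$ | $d\ge2$, $\epsilon\le c$ |
| Ranking $\mathbb N$ | $\infty$ | none | $d\ge2$, $\epsilon\le c$ |

In every row, $O(d\ln(1/\epsilon)/\epsilon)$ examples suffice without an adversary. The lower bounds apply to randomized improper learners that know the adversary. In the last row, standard uniform convergence holds and yet robust learning is impossible.

An infinite Helly number does not always lead to such a failure. Under the standing assumptions of Section 2, Theorem 6 identifies exactly the losses for which finite graph dimension is sufficient.

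**Related work.** Montasser, Hanneke and Srebro proved that binary VC classes are robustly learnable [4], and characterized the robust learnability of a fixed binary class against a fixed adversary [5]. Optimal binary rates were obtained in [2, 3]. Schmidt et al. [6] proved a statistical cost of robustness for specific distributions. List learning without an adversary is studied in [7, 8]. Helly-type parameters of the hypothesis class govern proper learning [9]. Our Lemma 1 is due to [3], and our Theorem 2 adapts their bound for proper learning. The new results are the lower bounds and the characterization.

The proofs borrow several tools. Examples that exclude a random set of hypotheses appear in the oracle lower bound of [2]. We also use the second-moment method for a hidden path in a tree [10], random hypergraphs without short cycles [11], the representation of graphs by unit cubes [12], and a Ramsey argument for bounded alternation [13].

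## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. In statements of bounds, $c,C>0$ denote absolute constants. Events are assumed measurable. All distributions in our lower bounds have finite support.

Let $\mathcal X$ be an instance space, $\mathcal Y$ a label set, $\mathcal P$ a set of predictions, and $l:\mathcal P\times\mathcal Y\to\{0,1\}$ a loss. A prediction $p$ *misses* $y$ if $l(p,y)=1$. A set of labels is *compatible* if some prediction misses none of them. We assume throughout that:

- $\mathcal Y$ is finite or countable, and each single label is compatible;
- every incompatible set has a finite incompatible subset.

A perturbation assigns a nonempty set $\mathcal U(x)\subset\mathcal X$ to each $x$. A predictor $f:\mathcal X\to\mathcal P$ is *robustly correct* on $(x,y)$ if $l(f(z),y)=0$ for all $z\in\mathcal U(x)$. Its adversarial risk is
$$R_{\mathcal U}(f;\mathcal D)=\mathbb E_{(x,y)\sim\mathcal D}\Big[\sup_{z\in\mathcal U(x)}l(f(z),y)\Big].$$
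A distribution is *realizable* by $\mathcal H\subset\mathcal P^{\mathcal X}$ if some $f\in\mathcal H$ has adversarial risk zero.

**Definition 1** (Robust learnability). *The sample complexity $m_{\mathcal H,\mathcal U}(\epsilon)$ is the least $n$ for which some algorithm, given $n$ i.i.d. examples from any realizable distribution, outputs a predictor of expected adversarial risk at most $\epsilon$. The algorithm may be randomized and may output any element of $\mathcal P^{\mathcal X}$. The class is robustly learnable under $\mathcal U$ if $m_{\mathcal H,\mathcal U}(\epsilon)<\infty$ for all $\epsilon>0$.*

By Markov's inequality and boundedness of the risk, this notion of learnability agrees with the $(\epsilon,\delta)$ version. It also agrees with agnostic learnability. As in [14], one runs the learner on every realizable subsample and selects among the outputs on fresh data.

**Definition 2** (Graph dimension). *The graph dimension $d_G(\mathcal H)$ is the VC-dimension of $\{(x,y)\mapsto l(f(x),y):f\in\mathcal H\}$.*

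For the top-1 loss, this is the graph dimension used in [1]. It does not involve the adversary, and it bounds the standard sample complexity for every loss.

**Theorem 1** ([15]). *If $d_G(\mathcal H)\le d$ with $d\ge1$, and $\mathcal I(x)=\{x\}$, then $m_{\mathcal H,\mathcal I}(\epsilon)\le Cd\ln(2/\epsilon)/\epsilon$.*

We use three facts about a set system of VC-dimension at most $v$, where $v\ge1$.

- It has at most $(n+1)^v$ traces on $n$ points, and at most $(en/v)^v$ if $n\ge v$.
- On $n$ i.i.d. points, the expected largest deviation of an empirical frequency from its probability is at most $C\sqrt{v/n}$ [16].
- Its dual has VC-dimension less than $2^{v+1}$ [17].

## 3 Helly number and upper bounds for robust learning

**Definition 3** (Helly number). *The Helly number of a loss is the supremum of the sizes of its minimal incompatible sets.*

We have the following examples in mind.

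- **Top-$t$ classification.** The labels are $[k]$ with $k>t$. A prediction is a $t$-subset of $[k]$ and misses the labels outside it. The Helly number is $t+1$.
- **Pairwise ranking.** A prediction is a linear order of the items. A label is a pair $(a,b)$ of distinct items and is missed if $b$ precedes $a$. The minimal incompatible sets are the directed cycles, so the Helly number is the number of items.
- **Multi-label prediction with at most $t$ errors.** Labels and predictions lie in $\{0,1\}^k$ with $k>t$, and a label is missed at Hamming distance greater than $t$. The Helly number is $2^{t+1}$ [18].

**Theorem 2.** *Suppose that the loss has Helly number $2\le h<\infty$ and that $d_G(\mathcal H)\le d$ with $d\ge1$. For every $\mathcal U$ and $\epsilon\in(0,1)$,*
$$m_{\mathcal H,\mathcal U}(\epsilon)\le C\,\frac{hd\ln h}{\epsilon}.$$

The proof uses binomial bagging [3]. For every realizable finite multiset $A$ of examples, fix $f_A\in\mathcal H$ that is robustly correct on $A$. Given a realizable sample $S$, form $A$ by retaining each entry independently with probability $1/2$, and put
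$$\mu_S(z,y)=\mathbb P_A[l(f_A(z),y)=1].$$

**Lemma 1** (after [3]). *Let $d_G(\mathcal H)\le d$ with $d\ge1$, let $\mathcal D$ be realizable, and let $0<\theta\le1/2$. For $S\sim\mathcal D^n$ and an independent $(x,y)\sim\mathcal D$,*
$$\mathbb P\big[\exists z\in\mathcal U(x):\mu_S(z,y)\ge\theta\big]\le C\,\frac{d\ln(1/\theta)}{\theta n}.$$

The Appendix contains a proof for general losses.

*Proof of Theorem 2.* Let $F(z)=\{y:\mu_S(z,y)<1/h\}$. By a union bound, any at most $h$ labels of $F(z)$ are satisfied by some $f_A(z)$. Thus $F(z)$ contains no minimal incompatible set, and so it is compatible. At each $z$, output a prediction satisfying $F(z)$. Lemma 1 with $\theta=1/h$ bounds the expected risk. $\square$

## 4 Helly number and lower bounds for robust learning

We now show that no algorithm avoids the factor $h$, whatever the loss.

**Theorem 3.** *Suppose that the loss has a minimal incompatible set of size $h\ge2$, and let $d\ge2\log_2h$. There are $N$ and a class $\mathcal H$ on $\mathbb R^N$ with $d_G(\mathcal H)\le d$ such that, under unit $\ell_\infty$ balls,*
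$$m_{\mathcal H,\mathcal U}(\epsilon)\ge c\,\frac{hd}{\epsilon\ln h}\qquad\text{for all }0<\epsilon\le c/h.$$

### 4.1 A family of hard problems

All our lower bounds use one construction. The target is a hidden path in a tree, and each example excludes a random set of nodes. Examples conflict when they jointly exclude every path and have incompatible labels. The learner must give up some example in each conflict, without knowing the path.

Take a tree whose root has $q\ge2$ children. Each child starts a complete binary tree, called a *branch*, and all leaves have depth $L$. Let $V$ be the set of non-root nodes. A *path* is the set of $L$ nodes of $V$ leading to a leaf. A *cut* is a subset of $V$ that meets every path exactly once. We list its nodes from left to right.

Fix an integer $r\ge1$, a distribution $\pi$ on a finite set $\mathcal Y_0\subset\mathcal Y$, and a finite family of *templates* $(F;p_1,\dots,p_s)$. In a template, $F\subset\mathcal Y_0$ is incompatible and each $p_j$ is a prediction.

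A *record* is a triple $(i,y,K)$ with $i\in[r]$, $y\in\mathcal Y_0$ and $K\subset V$. A *conflict* consists of an index $i$, a cut $(v_1,\dots,v_s)$, a template $(F;p_1,\dots,p_s)$, and one record $(i,y,K_y)$ for each $y\in F$, subject to
$$l(p_j,y)=1\quad\Longrightarrow\quad v_j\in K_y.\tag{1}$$
Hypotheses are indexed by tuples $\sigma=(\sigma_1,\dots,\sigma_r)$ of paths. The *answer* of $\sigma$ to this conflict is $p_j$, where $v_j$ is the node of the cut on $\sigma_i$.

The first lemma realizes these objects by $\ell_\infty$ balls.

**Lemma 2.** *There are $M,N\in\mathbb N$, a list of $M$ points of $\mathbb R^N$ for each record, called its copies and given its label, and hypotheses $f_\sigma:\mathbb R^N\to\mathcal P$, with the following properties under unit $\ell_\infty$ balls.*

*(a) If $K\cap\sigma_i=\emptyset$, then $f_\sigma$ is robustly correct on every copy of $(i,y,K)$.*

*(b) Say that a predictor keeps a record if it is robustly correct on at least half of its copies. No predictor keeps all records of a conflict.*

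*(c) For each $z$, either $f_\sigma(z)$ does not depend on $\sigma$, or it is the answer of $\sigma$ to a conflict depending only on $z$.*

Let $\mathcal H=\{f_\sigma\}$. For $0<\rho\le1/2$, define $\mathcal D_\sigma$ as follows. Draw $i$ uniformly and, independently, $y\sim\pi$. Put each node of $V\setminus\sigma_i$ into $K$ independently with probability $\rho$. Return a uniform copy of $(i,y,K)$.

By (a), $\mathcal D_\sigma$ is realizable. Every predictor $g$ satisfies
$$R_{\mathcal U}(g;\mathcal D_\sigma)\ge\tfrac12\,\mathbb P[g\text{ does not keep }(i,y,K)].\tag{2}$$

The second lemma says that a small sample reveals little even about the branch $b(\sigma_i)$ containing $\sigma_i$.

**Lemma 3.** *Let $0<\tau\le1/2$ and $n\le\tau^2r/(8\rho)$. Draw $\sigma$ uniformly, and let $g$ be the output of any learner on $S\sim\mathcal D_\sigma^n$. Suppose that $W(f,b)\in[0,1]$ satisfies $\frac1q\sum_bW(f,b)\ge w$ for every predictor $f$. Then, for each $i$,*
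$$\mathbb E\,W(g,b(\sigma_i))\ge(w-\tau)/2.$$

Both lemmas are proved in the Appendix. We also need two observations about dimension.

**Counting patterns.** By (c), each nonconstant map $\sigma\mapsto l(f_\sigma(z),y)$ depends on a single $\sigma_i$. It equals 1 exactly on the paths through those $v_j$ with $l(p_j,y)=1$. Call this set of paths an *error set*.

A shattered set splits into $r$ groups according to the index $i$. Hence $d_G(\mathcal H)\le ru$, where $u$ is the largest number of error sets that realize all membership patterns. Suppose that membership in each error set changes at most $a\ge1$ times along the left-to-right order of the paths. Then $2^u\le ua+1\le2a\,2^{u/2}$, and so
$$d_G(\mathcal H)\le2r\log_2(2a).\tag{3}$$

**Gluing.** Given problems $(\mathcal X_n,\mathcal H_n,\mathcal U_n)$ with the same loss, take the disjoint union of the spaces. Extend every hypothesis outside its own space by one fixed prediction $p_0$, and take the union of the classes.

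No hypothesis differs from $p_0$ in two components, so every shattered set lies in one component. There the class has gained only one function. The graph dimension is therefore at most $1+\sup_nd_G(\mathcal H_n)$. The sample complexity is at least that of each component.

### 4.2 Rich templates force large samples

**Definition 4** (Rich templates). *The templates are $(L,\gamma,\gamma_0)$-rich if the following holds for each $2\le s\le L+1$. Whenever $G_1,\dots,G_s\subset G_0\subset\mathcal Y_0$ satisfy $\pi(G_0)>1-\gamma_0$ and $\pi(G_j)>1-\gamma$ for $j\in[s]$, there are a template $(F;p_1,\dots,p_s)$ with $F\subset G_0$ and distinct labels $y_j\in F\cap G_j$ such that $y_j$ is the only label of $F$ missed by $p_j$.*

**Proposition 1.** *Let $q=2$ and $\gamma,\gamma_0\in(0,1]$. If the templates are $(L,\gamma,\gamma_0)$-rich and $0<\epsilon\le\min(\gamma,\gamma_0)/256$, then*
$$m_{\mathcal H,\mathcal U}(\epsilon)>\frac{\gamma rL}{2^{14}\epsilon}.$$

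*Proof.* Fix a predictor $g$ and an index $i$. Let $G_0$ be the set of labels of kept records $(i,y,K)$. For $v\in V$, let $G_v$ be the set of labels of those kept records with $v\in K$. Call $v$ *guarded* if $\pi(G_v)\le1-\gamma$.

We claim that either $\pi(G_0)\le1-\gamma_0$ or at least $L$ nodes are guarded. Suppose that neither holds. Every path then contains an unguarded node, so the topmost unguarded nodes form a cut $(v_1,\dots,v_s)$. The nodes above this cut are the root and at most $L-1$ guarded nodes. Hence $2\le s\le L+1$.

Apply richness to $G_{v_1},\dots,G_{v_s}$ and $G_0$. For each $y_j$, choose a kept record with $v_j\in K$. For each other label of $F$, choose any kept record with index $i$. These records satisfy (1), which contradicts Lemma 2(b). This proves the claim.

Set $W(g,b)=1$ if $\pi(G_0)\le1-\gamma_0$ or at least $L/2$ guarded nodes lie outside branch $b$. Otherwise set $W(g,b)=0$. By the claim, the average of $W$ over the two branches is at least $1/2$.

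Take $\rho=128\epsilon/(\gamma L)$, so that $\rho L\le1/2$. Suppose that $W(g,b(\sigma_i))=1$, and draw a fresh record with index $i$. There are two cases.

1. If $\pi(G_0)\le1-\gamma_0$, the record is not kept with probability at least $\gamma_0\ge32\epsilon$.
2. Otherwise, at least $L/2$ guarded nodes lie off $\sigma_i$. The set $K$ contains such a node $v$ with probability at least $1-(1-\rho)^{L/2}\ge\rho L/4$. Given $K$, the label lies outside $G_v$ with probability at least $\gamma$. The record is therefore not kept with probability at least $\gamma\rho L/4=32\epsilon$.

If $n\le r/(128\rho)=\gamma rL/(2^{14}\epsilon)$, Lemma 3 with $\tau=1/4$ gives $\mathbb E\,W\ge1/8$ for each $i$. By (2), the expected risk, averaged over $\sigma$, is at least $2\epsilon$. $\square$

*Proof of Theorem 3.* We treat a slightly more general case for later use. Let $\pi$ be uniform on $k\ge h$ labels, every $h$ of which form a minimal incompatible set. Put $L=\lfloor h/2\rfloor$. For each $h$-subset $F$ and distinct $y_1,\dots,y_s\in F$ with $2\le s\le L+1$, include a template in which $p_j$ satisfies $F\setminus\{y_j\}$.

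These templates are
$$\big(\lfloor h/2\rfloor,\ 1/2,\ (k-h+1)/k\big)\text{-rich}.\tag{4}$$
Indeed, each $G_j$ has at least $L+1$ elements, so distinct $y_j\in G_j$ can be chosen greedily. Since $|G_0|\ge h$, they extend to an $h$-subset of $G_0$.

For the theorem, take $k=h$ and $r=\lfloor d/(2\log_2h)\rfloor$. Membership in an error set changes at most $L$ times, so (3) gives $d_G(\mathcal H)\le d$. Proposition 1 gives the lower bound. $\square$

Some restriction $\epsilon=O(1/h)$ is needed for a statement about all losses. In top-$(h-1)$ classification with $h$ classes, discarding one random class achieves expected risk $1/h$ without data.

## 5 Top-$t$ classification and ranking

For these two losses, we can remove the logarithm from the lower bound and allow constant $\epsilon$.

### 5.1 Top-$t$ classification and linear predictors

**Theorem 4.** *For all integers $k>t\ge1$ and $d\ge1$, there is a top-$t$ class $\mathcal H$ with $k$ labels on some $\mathbb R^N$ such that $d_G(\mathcal H)\le d$ and, under unit $\ell_\infty$ balls,*
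$$m_{\mathcal H,\mathcal U}(\epsilon)\ge c\,td/\epsilon\qquad\text{for all }0<\epsilon\le c(k-t)/k.$$

*Proof.* Use (4) with $h=t+1$, $r=d$ and $p_j=F\setminus\{y_j\}$. Every error set consists of the paths through a single node. Two such sets are nested or disjoint, so $d_G(\mathcal H)\le r$. Apply Proposition 1. $\square$

The factor $t$ is the cost of keeping the list size fixed. Fewer than $2t$ labels have $\mu_S(z,y)<1/2$. By Lemma 1, a learner allowed lists of size $2t-1$ therefore needs only $O(d/\epsilon)$ examples.

The hard class can be realized by linear scores. Given a feature map $\Psi:\mathcal X\times[k]\to\mathbb R^d$, let $\mathcal H_\Psi^t$ consist of the predictors that return the $t$ labels with largest $\langle w,\Psi(x,y)\rangle$, for $w\in\mathbb R^d$. Ties are broken by label order.

**Corollary 1.** *For $d\ge2$ and $k\ge2t$, there is a feature map $\Psi$ on some $\mathbb R^N$ such that $d_G(\mathcal H^t_\Psi)=O(d\ln k)$, while robust learning under unit $\ell_\infty$ balls needs $\Omega(td/\epsilon)$ examples for $0<\epsilon\le c$.*

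*Proof.* On $u$ examples, the losses are determined by the signs of at most $uk$ linear forms in $w$. For $u\ge d$ there are at most $(Cuk/d)^d$ sign patterns, which gives the dimension bound.

It remains to embed the class of Theorem 4 with $r=d-1$. Number the paths from left to right and let $w_\sigma=(1,\sigma_1,\dots,\sigma_r)$. Consider a point associated with a conflict of index $i$. Its cut divides the paths into intervals, separated by half-integers $\beta_1<\dots<\beta_{s-1}$.

Give $y_j$ the score $\sum_{j'<j}(\beta_{j'}-\sigma_i)$. The smallest of these scores belongs to $y_j$ exactly when $\sigma_i$ lies in the $j$-th interval. Give the remaining labels of $F$ a sufficiently large constant score, and the labels outside $F$ a sufficiently negative one. The top $t$ labels are then $F\setminus\{y_j\}$. At all other points, constant scores suffice. Every score is linear in $w_\sigma$. $\square$

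This $\Psi$ is nonlinear in $x$, unlike the particular feature map analyzed in [1].

### 5.2 Finite graph dimension is not sufficient for robust ranking

**Theorem 5.** *For $k,d\ge2$, there is a class $\mathcal H$ of rankings of $k$ items on some $\mathbb R^N$ such that $d_G(\mathcal H)\le d$ and, under unit $\ell_\infty$ balls,*
$$m_{\mathcal H,\mathcal U}(\epsilon)\ge c\,kd/\epsilon\qquad\text{for all }0<\epsilon\le c.$$
*For rankings of $\mathbb N$, there are a class with $d_G(\mathcal H)\le2$ and a perturbation $\mathcal U$ such that $m_{\mathcal H,\mathcal U}(c)=\infty$.*

*Proof.* Let $\pi$ be uniform on the ordered pairs of distinct items, and put $L=\lfloor k/2\rfloor$. For distinct items $a_1,\dots,a_s$ with $2\le s\le L+1$, let $F$ consist of the labels $y_j=(a_j,a_{j+1})$, where $a_{s+1}=a_1$. Let $p_j$ be the order
$$a_{j+1},\dots,a_s,a_1,\dots,a_j,$$
followed by the other items in their natural order. The only label of $F$ that $p_j$ misses is $y_j$.

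These templates are $(L,1/100,1)$-rich. To see this, suppose that each $G_j$ omits fewer than $k^2/100$ pairs. Call an item *$j$-bad* if at least $k/10$ pairs leaving it are absent from $G_j$. Fewer than $k/10$ items are $j$-bad. Likewise, fewer than $k/10$ items have at least $k/10$ entering pairs absent from $G_s$. Choose $a_1$ that is neither 1-bad nor of this last kind.

For $j=2,\dots,s$, choose an unused $a_j$ with $(a_{j-1},a_j)\in G_{j-1}$. If $j<s$, require that $a_j$ is not $j$-bad. If $j=s$, require that $(a_s,a_1)\in G_s$. Each step excludes fewer than $L+k/5<k$ items, so the choices exist.

For $j<j'$, the item $a_{j'}$ precedes $a_j$ exactly in the orders $p_j,\dots,p_{j'-1}$. A comparison involving an item outside the cycle is the same in all orders of the template. Thus every error set is an arc in the cyclic order of the paths. Since $u\ge1$ arcs produce at most $2u$ patterns, $d_G(\mathcal H)\le2r$. Proposition 1 with $r=\lfloor d/2\rfloor$ proves the first claim.

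For rankings of $\mathbb N$, carry out this construction on the first $k$ items with $r=1$, and glue over all $k$. A shattered set of size $u$ satisfies $2^u\le2u+1$, so $u\le2$. At a fixed small $\epsilon$, the sample complexity is $\Omega(k)$ for every $k$. $\square$

## 6 Finite graph dimension is sufficient exactly for almost Helly losses

Large incompatible sets can be harmless for two reasons. A class of bounded graph dimension may be unable to use them, or the learner may be able to destroy them by giving up a small fraction of the labels. The next definition accounts for both, and the theorem shows that there is no third reason.

**Definition 5** (Almost Helly loss). *A finite incompatible set $F$ is an $(a,T)$-obstruction if there are predictions $p_1,\dots,p_T$ such that:*

1. *each $y\in F$ is missed by at most $a$ terms of this sequence;*
2. *for each $y\in\mathcal Y$, the sequence $l(p_1,y),\dots,l(p_T,y)$ changes value at most $a$ times.*

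*The loss is almost Helly if for every integer $a\ge1$ and every $\alpha\in(0,1)$ there is $T$ with the following property. Every finitely supported distribution on $\mathcal Y$ gives mass at least $1-\alpha$ to some set that contains no $(a,T)$-obstruction.*

**Theorem 6.** *Under the standing assumptions of Section 2, the following are equivalent.*

*(i) On every instance space, every class of finite graph dimension is robustly learnable under every perturbation.*

*(ii) The loss is almost Helly.*

We first state a lemma that extracts obstructions from votes. Its proof is in the Appendix.

**Lemma 4.** *For all integers $v,T\ge1$ there is $\theta\in(0,1/2]$ such that the following holds. Suppose that the sets $\{p\in\mathcal P':l(p,y)=1\}$, for $y\in\mathcal Y$, have VC-dimension at most $v$ on $\mathcal P'\subset\mathcal P$. Let $\nu$ be a finitely supported distribution on $\mathcal P'$. If $F$ is finite and incompatible, and a draw from $\nu$ misses each $y\in F$ with probability at most $\theta$, then $F$ is a $(4v,T)$-obstruction.*

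*Proof of Theorem 6.* **(ii) implies (i).** Let $d_G(\mathcal H)\le d$ with $d\ge1$, and let $\alpha\in(0,1)$. Put $v=2^{d+1}$. Take $T$ from Definition 5 for $a=4v$, and take $\theta$ from Lemma 4.

There is a random set $Y\subset\mathcal Y$ that contains no $(a,T)$-obstruction and satisfies $\mathbb P[y\in Y]\ge1-\alpha$ for every $y$. On any finite set of labels, this is Definition 5 combined with the minimax theorem. For countable $\mathcal Y$, exhaust it by finite sets and take a weak limit point of the resulting distributions on the compact space $\{0,1\}^{\mathcal Y}$. Both properties pass to the limit, because obstruction-free sets form a closed family and each event $\{y\in Y\}$ is open and closed.

The learner draws $Y$ independently of the sample and forms
$$F(z)=\{y\in Y:\mu_S(z,y)<\theta\}.$$
By the bound on dual VC-dimension, Lemma 4 applies to $\mathcal P'=\{f(z):f\in\mathcal H\}$ and the law of $f_A(z)$. A finite incompatible subset of $F(z)$ would thus be an obstruction inside $Y$. Hence $F(z)$ is compatible, and the learner outputs a prediction satisfying it. By Lemma 1, its expected risk is at most $\alpha+Cd\ln(1/\theta)/(\theta n)$. This is at most $2\alpha$ for large $n$.

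**(i) implies (ii).** Suppose that Definition 5 fails for some $a$ and $\alpha$. Fix a sample size $n\ge1$. In the construction of Section 4.1, take
$$r=1,\qquad q=4a,\qquad\tau=\alpha/8,\qquad\rho=\tau^2/(8n).$$
Choose an integer $B$ with $(1-\rho^a)^B\le1/2$, and a depth $L>4aB/\alpha$. Let $T$ be the number of leaves.

By assumption, there is a finitely supported $\pi$ such that every set of mass at least $1-\alpha$ contains an $(a,T)$-obstruction. For each obstruction $F$ in its support, fix a witnessing sequence. The templates consist of $F$ together with the initial segments of this sequence. Condition 2 and (3) give $d_G(\mathcal H)\le2\log_2(2a)$.

Fix a predictor $g$. Call a set $A\subset V$ of size at most $a$ *blocked for $y$* if no kept record $(1,y,K)$ has $A\subset K$. Call $y$ *costly* if $\emptyset$ is blocked for $y$, or if $y$ has $2B$ pairwise disjoint nonempty blocked sets.

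We claim that the costly labels have mass greater than $\alpha/2$. Suppose not. For each label $y$ that is not costly, let $Q_y$ be the union of a maximal family of pairwise disjoint nonempty blocked sets. Then $|Q_y|<2aB$, and no set disjoint from $Q_y$ is blocked for $y$.

By averaging over the $L$ levels of the tree, there is a level that meets $Q_y$ only for labels of total mass at most $2aB/L<\alpha/2$. Remove these labels and the costly ones. The remaining labels have mass at least $1-\alpha$, so they contain an obstruction $F$.

The chosen level is a cut $(v_1,\dots,v_s)$ with $s\le T$. Consider the template $(F;p_1,\dots,p_s)$. For each $y\in F$, the set $\{v_j:l(p_j,y)=1\}$ has at most $a$ elements and is disjoint from $Q_y$. It therefore lies in $K_y$ for some kept record $(1,y,K_y)$. These records form a conflict, contrary to Lemma 2(b). This proves the claim.

Let $W(g,b)$ be the mass of the labels for which either $\emptyset$ is blocked, or $B$ pairwise disjoint nonempty blocked sets avoid branch $b$. A set of at most $a$ nodes meets a uniform branch with probability at most $1/4$. By Markov's inequality, at least $B$ of any $2B$ such sets avoid it with probability at least $1/2$. The claim thus gives $\frac1q\sum_bW(g,b)\ge\alpha/4$. For the output $g$ of any learner, Lemma 3 yields
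$$\mathbb E\,W(g,b(\sigma_1))\ge\alpha/16.$$

For a label counted in $W(g,b(\sigma_1))$, a fresh $K$ contains a blocked set with probability at least $1-(1-\rho^a)^B\ge1/2$. In that event the record is not kept. By (2), every learner with $n$ examples has expected risk at least $\alpha/64$ on some $\mathcal D_\sigma$.

Gluing over all $n$ gives a class of graph dimension at most $1+2\log_2(2a)$ that is not robustly learnable. $\square$

A loss with Helly number $h$ has no $(a,T)$-obstruction for $T>ah$, so it is almost Helly. Ranking on $\mathbb N$ is not, by Theorem 5. The following two losses have infinite Helly number and are nevertheless almost Helly, one for each of the reasons above.

**Sets of acceptable answers.** Let $\mathcal P=\mathbb N$, let the labels be the finite nonempty subsets of $\mathbb N$, and let $l(p,y)=\mathbb 1(p\notin y)$. In a sequence witnessing an obstruction, every prediction misses some label of $F$, so it occurs at most $a$ times. At least $T/a-1$ consecutive pairs are therefore unequal. A random subset of the predictions in the sequence separates half of these pairs in expectation. Condition 2 then forces $T\le a(2a+1)$, so the loss is almost Helly.

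On the other hand, $\{[h]\setminus\{j\}:j\in[h]\}$ is minimally incompatible for each $h\ge2$. Theorem 3 with $h=\lfloor2^{d/2}\rfloor$ shows that $\Omega(2^{d/2}/\epsilon)$ examples can be necessary for $d\ge2$ and $\epsilon\le c\,2^{-d/2}$.

**One rejection per block.** Partition the labels into blocks of sizes $2,3,\dots$, and let a prediction choose exactly one label to miss in each block. A block of size $T$ is a $(2,T)$-obstruction. Deleting the lightest label of every block larger than $1/\alpha$ costs mass at most $\alpha$. The remaining minimal incompatible sets have size at most $1/\alpha$, so no obstruction with $T>a/\alpha$ remains.

## 7 Conclusion

We have characterized, under our countability and compactness assumptions, the 0-1 losses for which finite graph dimension guarantees robust learnability. For losses of finite Helly number $h$, we have determined the worst-case realizable sample complexity up to factors of $\ln h$, in the range of Theorem 3. The absence of a statistical cost for robustness under the top-1 loss thus rests on its Helly number being 2.

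Three questions remain open here. We do not know whether the factor $\ln h$ in Theorem 2 can be removed. Our input dimension $N$ is very large, and the answer for norm balls in fixed dimension may be different. Finally, we do not know whether the factor $t$ in Corollary 1 also arises for the particular linear predictors of [1].

## A Appendix

This appendix proves the four lemmas.

*Proof of Lemma 1.* Fix a realizable sequence $S'$ of $n+1$ examples. Let $I$ be the set of indices $i$ for which some $z_i\in\mathcal U(x_i)$ has $\mu_{S'\setminus i}(z_i,y_i)\ge\theta$, and fix these points. For a uniformly random $A\subset[n+1]$, identified with its subsample, put
$$E(A)=\{i\in I:l(f_A(z_i),y_i)=1\}.$$
Conditioning on $i\notin A$ shows that $\mathbb E|E(A)|\ge\theta|I|/2$.

The set $E(A)$ is disjoint from $A$, so it equals a given set $E$ with probability at most $2^{-|E|}$. If $|I|\ge d$, it takes at most $(e|I|/d)^d$ values. Hence $\mathbb E\,2^{|E(A)|}\le(e|I|/d)^d$, and Jensen's inequality gives
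$$\theta|I|/2\le d\log_2(e|I|/d).$$
Thus $|I|\le Cd\ln(1/\theta)/\theta$ in all cases. By exchangeability, the probability in the lemma equals $\mathbb E|I|/(n+1)$ for $S'\sim\mathcal D^{n+1}$. $\square$

*Proof of Lemma 2.* Create $M$ vertices for each record. A *lift* of a conflict chooses one vertex for each of its records and remembers the conflict. For every conflict, draw $\lceil M^{5/4}\rceil$ lifts uniformly and independently. Let $w$ bound the number of records in a conflict, and let $M\to\infty$ with everything else fixed.

Call two lifts sharing at least two vertices a *short cycle*. Use the same name for three lifts joined pairwise by three distinct vertices. In both cases the shared vertices belong to distinct records. The expected number of short cycles is therefore
$$O(M^{5/2}M^{-2}+M^{15/4}M^{-3})=o(M).$$

Next fix a conflict and, for each of its records, a set of at least $M/2$ of its vertices. The expected number of its lifts inside these sets is at least $2^{-w}M^{5/4}$. By the Chernoff bound, there are fewer than $2^{-w-1}M^{5/4}$ with probability at most $\exp(-2^{-w}M^{5/4}/8)$. There are only $O(2^{wM})$ choices of a conflict and such sets.

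For large $M$, some outcome thus has fewer than $M$ short cycles and more than $M$ lifts inside every choice. Delete one lift from each short cycle. Every choice still contains a lift.

Join two vertices if they lie in a common remaining lift. Every clique with at least two vertices lies in a unique lift. Indeed, two of its vertices determine a unique lift, and a third vertex outside that lift would create a short cycle.

Index the coordinates of $\mathbb R^N$ by the vertices. Map a vertex $u$ to the point whose coordinate at $u'$ is 0 if $u'=u$, is 2 if $u'$ is adjacent to $u$, and is 3 otherwise. These points are the copies. Adjacent vertices are at $\ell_\infty$ distance 2, and other distinct vertices are at distance 3. The vertices whose closed unit balls contain a point $z$ therefore form a clique $\Gamma(z)$. Conversely, the balls of any clique have a common point, because pairwise intersecting axis-parallel boxes do.

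Define the hypotheses as follows.

- If $|\Gamma(z)|\ge2$, let $f_\sigma(z)$ be the answer of $\sigma$ to the conflict of the unique lift containing $\Gamma(z)$.
- If $|\Gamma(z)|=1$, use a fixed prediction satisfying the label of that vertex.
- If $\Gamma(z)=\emptyset$, use any fixed prediction.

This gives (c). For (a), take $z$ in the ball of a copy of $(i,y,K)$ with $K\cap\sigma_i=\emptyset$. The case $|\Gamma(z)|=1$ is immediate. Otherwise this record belongs to the conflict at $z$, and $f_\sigma(z)=p_j$ with $v_j\in\sigma_i$. Since $v_j\notin K$, condition (1) gives $l(p_j,y)=0$.

For (b), suppose that a predictor keeps all records of a conflict. Then some remaining lift of it consists of copies on which the predictor is robustly correct. At a common point of their balls, one prediction satisfies all of $F$. This is impossible. $\square$

*Proof of Lemma 3.* Condition on the learner's coins, on the indices, labels and copy numbers of all examples, and on all paths and sets $K$ with index other than $i$. The path $\sigma_i$ remains uniform. The output $g$ is now a function of the $n_i$ sets $K$ with index $i$. By Markov's inequality, $n_i\le2n/r$ with probability at least $1/2$. Assume this event.

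Let $P_b$ be the law of these sets given $b(\sigma_i)=b$. Let $P_*$ be their law when every node of $V$ is included independently with probability $\rho$. Given a path $\xi$, the likelihood ratio with respect to $P_*$ is
$$\Lambda_\xi=(1-\rho)^{-n_iL}\,\mathbb 1(\text{no }K\text{ meets }\xi).$$
Consequently $\mathbb E_*[\Lambda_\xi\Lambda_{\xi'}]=\kappa^{|\xi\cap\xi'|}$, where
$$\kappa=(1-\rho)^{-n_i}\le e^{4\rho n/r}\le1+\tau^2.$$

Two independent uniform paths in one branch share at least $j$ nodes with probability at most $2^{1-j}$. Hence
$$\chi^2(P_b\,\|\,P_*)\le\sum_{j\ge1}2^{-j}\kappa^j-1=\frac{2(\kappa-1)}{2-\kappa}\le4\tau^2.$$
The total variation distance between $P_b$ and $P_*$ is thus at most $\tau$. It follows that
$$\frac1q\sum_b\mathbb E_{P_b}W(g,b)\ge\mathbb E_{P_*}\Big[\frac1q\sum_bW(g,b)\Big]-\tau\ge w-\tau.$$
On the complementary event, use $W\ge0$. $\square$

*Proof of Lemma 4.* We may assume $T\ge v+1$, since shortening a witnessing sequence preserves both conditions. Put $b=4v+1$. Let $\beta$ be the probability that $b$ independent draws from $\nu$ all miss a common label of $F$. We first show that $\beta\to0$ as $\theta\to0$, at a rate depending only on $v$.

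Take $n\ge2b$ draws, and suppose that $\theta\le n^{-1/2}$. By the deviation bound of Section 2 and Markov's inequality, every $y\in F$ is missed by at most $n^{3/4}$ draws, except with probability $O(\sqrt v\,n^{-1/4})$.

The labels produce at most $(n+1)^v$ traces on the draws. Outside the exceptional event, at most $(n+1)^vn^{3b/4}$ ordered $b$-tuples of draws therefore miss a common label of $F$. There are at least $(n/2)^b$ ordered $b$-tuples of distinct indices. Averaging over them gives
$$\beta\le2^b(n+1)^vn^{-b/4}+O(\sqrt v\,n^{-1/4}),$$
which tends to zero as $n\to\infty$.

By Ramsey's theorem, there is $R\ge b$ such that every coloring of the $(v+1)$-subsets of $[R]$ with $2^{v+1}$ colors has a homogeneous set of size $T$. Choose $\theta$ so small that $\binom Rb\beta<1$. A union bound gives predictions $p_1,\dots,p_R\in\mathcal P'$ such that each $y\in F$ is missed by at most $b-1=4v$ of them.

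Color each increasing $(v+1)$-tuple of indices by a pattern in $\{0,1\}^{v+1}$ that no label of $\mathcal Y$ produces on it. The VC bound ensures that such a pattern exists. On a homogeneous subsequence of length $T$, one fixed word of length $v+1$ never occurs as a subsequence of the losses of any label. A binary word with $2v+2$ runs contains every word of length $v+1$. Hence the losses of each label change value at most $2v$ times, and this subsequence witnesses a $(4v,T)$-obstruction. $\square$
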